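# Saddle-Point Optimality Criteria for Nonconvex Continuous Time Programs

Claude

*Autonomous unpublished manuscript*

For continuous time programs with Volterra constraints and nondifferentiable data, convexity is replaced by a condition on associated finite-dimensional problems. This condition implies a theorem of the alternative in asymptotic form. Under a growth assumption, which is void for compact control sets, it is also necessary for that theorem to hold for all right-hand sides. Fritz John and Kuhn-Tucker saddle-point criteria follow under stated qualifications. Finally, the duality gap is bounded by the integral of the worst finite-dimensional gaps, taken with bounded multipliers and bounded strictly feasible points.

## 1. INTRODUCTION

Singh and Farr [21] studied saddle points for the following nonlinear form of Bellman's bottleneck problem.

PROBLEM. Maximize
$$\int_0^T\phi(z(t))\,dt$$
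over bounded measurable $z(t)\ge0$, subject to
$$f(z(t))\le c(t)+\int_0^t g(s,t,z(s))\,ds,\qquad 0\le t\le T.$$

Taking $\phi$ and $g$ concave and $f$ convex, they stated a theorem of the alternative and deduced Fritz John and Kuhn-Tucker criteria with bounded multipliers. Those statements need correction, as Example 1 below shows.

Duality for the linear problem goes back to Tyndall [23], Levinson [14], and Grinold [10]. Reiland [18] treated differentiable convex programs under a constraint qualification, and Zalmai [24] proposed a continuous time Gordan theorem. Arutyunov, Zhukovskiy, and Marinković [2] observed that the latter needs a further hypothesis and proved an alternative for regular systems of convex pointwise inequalities. Jović and Marinković [11] then obtained saddle-point criteria for convex programs. For smooth programs without the integral term, Moreira, do Monte, and de Oliveira [15] recently gave a weak qualification for first-order conditions.

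It has long been known that constraints which are integrals need no convexity; see Aumann and Perles [4] and, more recently, [12, 20]. Those arguments average the controls. They do not apply to the term $f(z(t))$, which is not averaged.

Our aim is to determine how much convexity the saddle-point theory needs. With each instant we associate a finite-dimensional *static problem*. Our condition A1 says, up to closure, that its optimal value is concave in its right-hand side. This is of the same kind as Arrow's sufficient condition in optimal control [1]; see also Rockafellar [19]. For data which are measurable in time, continuous in $z$, and bounded on bounded sets, we prove the following.

(i) A1 implies an asymptotic theorem of the alternative and a minimax theorem, both with bounded multipliers. Under the growth condition A2, each of these holds for all $c$ *only if* A1 holds (Theorem 5). In this converse $\phi$, $f$, and $g$ stay fixed.

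(ii) Under A1, a Kuhn-Tucker saddle point exists exactly when an integral penalty is exact. A pointwise Slater condition suffices under two further compactness assumptions (Theorems 6 and 7). Condition A1 covers the convex case, and also classes of indefinite quadratic and nonconcave homogeneous programs.

(iii) If the static problems have suitably bounded saddle points at all attainable right-hand sides, then every solution of the continuous time program belongs to a saddle point. Neither A1 nor a Slater condition is assumed. With strictly feasible static points, approximate static duality gives a bound on the duality gap (Theorem 8).

For convex data, (ii) and the direct part of (i) are standard consequences of separation. To our knowledge, their nonconvex forms, the converse in (i), and (iii) are new.

## 2. SUFFICIENT OPTIMALITY CRITERIA

Let $Z\subset R^n$ be nonempty and closed. The real function $\phi(t,z)$ and the $m$-vector functions $f(t,z)$, $g(s,t,z)$, $c(t)$ are defined for $s,t\in[0,T]$ and $z\in Z$. Throughout, they are Borel measurable, continuous in $z$, and bounded on bounded sets, and $g(s,t,z)=0$ for $s>t$. By the *convex case* we mean that $Z$ is convex, $f$ is convex in $z$, and $\phi$, $g$ are concave in $z$.

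*Note.* A prime denotes transposition, $|x|=\sum|x_i|$, and $\mathbf 1=(1,\dots,1)'$. Inequalities and the parts $x^\pm$ are componentwise. The spaces $L^p$ consist of $m$-vector functions on $[0,T]$, and $\langle u,p\rangle=\int_0^Tu'p\,dt$. Lebesgue measure is $\mu$, and $\chi_E$ is the indicator of $E$. Borel representatives are chosen when needed.

Let $D$ be the set of bounded measurable functions $z:[0,T]\to Z$. For $z\in D$ put
$$Kz(t)=\int_0^tg(s,t,z(s))\,ds,\qquad Gz(t)=f(t,z(t))-Kz(t),\qquad Hz=Gz-c.$$

MAXIMIZATION PROBLEM (MP). Maximize $l(z)=\int_0^T\phi(t,z(t))\,dt$ over $z\in D$, subject to $Hz\le0$ a.e.

We denote the supremum by $v$ and put $L(z,u)=l(z)-\langle u,Hz\rangle$.

KUHN-TUCKER SADDLE-POINT PROBLEM (KTSP). Find $\bar z\in D$ and $\bar u\in L^\infty_+$ such that
$$L(z,\bar u)\le L(\bar z,\bar u)\le L(\bar z,u)\qquad\text{for all } z\in D,\ u\in L^\infty_+.$$

FRITZ JOHN SADDLE-POINT PROBLEM (FJSP). Find $\bar z\in D$, a number $r\ge0$, and a positive linear functional $\bar\nu$ on $L^\infty$, with $(r,\bar\nu)\ne0$, such that $(\bar z,\bar\nu)$ is a saddle point in the same sense of $rl(z)-\nu(Hz)$.

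The first theorem is known; compare [21, Theorem 5].

**THEOREM 1 (Sufficiency).** *A pair $(\bar z,\bar u)\in D\times L^\infty_+$ solves KTSP if and only if $\bar z$ is feasible and $L(z,\bar u)\le l(\bar z)$ for all $z\in D$. In that case $\bar z$ solves MP and $\langle\bar u,H\bar z\rangle=0$.*

*Proof.* Testing with $u=0$ and $u=\bar u+(H\bar z)^+$ shows that the second inequality of KTSP is equivalent to $H\bar z\le0$ and $\langle\bar u,H\bar z\rangle=0$. For feasible $\bar z$, this equation also follows from $L(\bar z,\bar u)\le l(\bar z)$. Finally, $l(z)\le L(z,\bar u)$ for feasible $z$. ∎

For the same reason, a feasible $\bar z$ and a nonzero pair $(r,\bar\nu)\ge0$ solve FJSP whenever
$$rl(z)-\bar\nu(Hz)\le rl(\bar z)\qquad\text{for all }z\in D.\tag{1}$$

## 3. NECESSARY OPTIMALITY CRITERIA

We first recall the familiar obstruction to integrable multipliers.

*Example 1.* Let $T=m=n=1$, $Z=[0,\infty)$, $\phi=z$, $f=0$, $c=1$, and $g=-z$ for $s\le t$. Then $\bar z\equiv1$ solves MP. Karlin's qualification of [21] holds, since $Hz\equiv-1$ for $z\equiv0$. Suppose that $r\ge0$ and an integrable $u\ge0$ satisfy
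$$r(l(\bar z)-l(z))+\langle u,Hz\rangle\ge0\qquad\text{for all }z\in D.$$
Taking $z=\bar z$ gives $\int_0^1u(t)(t-1)\,dt\ge0$, so $u=0$. Taking $z\equiv2$ then gives $r=0$. Thus Theorems 7–9 of [21], read with nonzero multipliers, fail. This is why our alternative is stated asymptotically.

For $r\ge0$ and $u\in L^\infty_+$ define
$$\psi_{r,u}(t,z)=r\phi(t,z)+\int_t^Tu(\tau)'g(t,\tau,z)\,d\tau,\qquad\psi_u=\psi_{1,u}.$$
Fubini's theorem gives
$$rl(z)+\langle u,Kz\rangle=\int_0^T\psi_{r,u}(t,z(t))\,dt.\tag{2}$$

STATIC PROBLEM. Given $t,r,u$, and $y\in R^m$, maximize $\psi_{r,u}(t,z)$ over $z\in Z$, subject to $f(t,z)\le y$.

Each of the following assumptions is used only where it is named.

A1. For each $r\ge0$ and $u\in L^\infty_+$, the set
$$C_t=\{(a,y):a\le\psi_{r,u}(t,z),\ y\ge f(t,z)\text{ for some }z\in Z\}$$
has convex closure for almost every $t$.

A2. For each $N>0$, uniformly in $t$ and $\tau$,
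$$\phi(t,z)+N|g(t,\tau,z)|+N|f(t,z)^-|-N^{-1}|f(t,z)^+|\to-\infty\quad\text{as }|z|\to\infty\text{ in }Z.$$

A3. For each $N$, the set $\{z\in Z:f(t,z)\le N\mathbf 1\text{ for some }t\}$ is bounded.

A4. $K$ maps uniformly bounded subsets of $D$ into relatively compact subsets of $L^\infty$.

Conditions A2 and A3 hold if $Z$ is compact. They also hold if $f$ is bounded below and, uniformly as $|z|\to\infty$, we have $|f|\to\infty$ and $|\phi|+|g|=o(|f|)$. By the Arzelà-Ascoli theorem, A4 holds if $g$ is continuous on $\{s\le t\}\times Z$.

The closure of $C_t$ is convex exactly when, for all $\zeta_1,\zeta_2\in Z$ and $\epsilon>0$, some $\zeta\in Z$ satisfies
$$f(t,\zeta)<\tfrac12\sum_{i=1}^2f(t,\zeta_i)+\epsilon\mathbf 1,\qquad\psi_{r,u}(t,\zeta)>\tfrac12\sum_{i=1}^2\psi_{r,u}(t,\zeta_i)-\epsilon.\tag{3}$$
Fix a dense sequence $(\xi_j)$ in $Z$. By continuity, it suffices to test (3) for $\zeta_1,\zeta_2$ in this sequence, and $\zeta$ can always be taken from it.

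*Remark.* A1 holds in each of the following cases.

(a) The convex case.

(b) $m=1$, $Z=R^n$, and $\phi,f,g$ are arbitrary polynomials of degree at most two in $z$. The S-lemma [17] says that if $q_0,q_1$ are such polynomials, $q_1$ is negative somewhere, and $q_1\le0$ implies $q_0\le0$, then $q_0\le\lambda q_1$ everywhere for some $\lambda\ge0$. Let $\bar f,\bar\psi$ be the averages in (3). If (3) failed, the lemma would apply to $q_1=f-\bar f-\epsilon/2$ and $q_0=\psi_{r,u}-\bar\psi+\epsilon$. Averaging over $\zeta_1,\zeta_2$ would then give $\epsilon\le-\lambda\epsilon/2$.

(c) $m=1$, $Z$ is a cone, $f\ge0$ is positively homogeneous of degree $\beta$, and $\phi,g$ are positively homogeneous of degree $\alpha\in(0,\beta]$. Each ray of $Z$ contributes to $C_t$ either the half-plane $\{y\ge0\}$ or a set $\{y\ge0,\ a\le\kappa y^{\alpha/\beta}\}$ with $\kappa\ge0$. These sets are convex and nested.

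(d) $Z$ is a product of blocks, each block has its own components of $f$, and $\phi$ and every $g_i$ are sums of block terms, with each block of type (a), (b), or (c). Then (3) can be solved block by block. Here $m$ is arbitrary and the blocks may be coupled through $g$.

We need three lemmas. The first two are standard tools.

**LEMMA 2.** (i) *For $z_1,z_2\in D$ there are $z^k\in D$, with $z^k(t)\in\{z_1(t),z_2(t)\}$, such that $l(z^k)\to\frac12\sum l(z_i)$, and $Kz^k\to\frac12\sum Kz_i$ pointwise and in $L^1$.*

(ii) *Let $D_0\subset D$ be uniformly bounded. There are compact sets $S\subset[0,T]$, of measure arbitrarily near $T$, on which $K(D_0)$ is relatively compact for uniform convergence. In particular, $K(D_0)$ is relatively compact in $L^1$.*

*Proof.* For (i), alternate between $z_1$ and $z_2$ on consecutive intervals of length $T/2k$. The indicator of the set where $z_1$ is used tends weak* to $1/2$. This gives the limit of $l(z^k)$ and the pointwise limit, and dominated convergence gives the rest.

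For (ii), let the compact set $Z_0\subset Z$ contain the values of the members of $D_0$. The map $t\mapsto g(\cdot,t,\cdot)$ is measurable into the separable space $L^1([0,T];C(Z_0;R^m))$. By Lusin's theorem it is continuous on a compact set $S$ of nearly full measure. On $S$ the functions $Kz$, $z\in D_0$, are equicontinuous, and on $[0,T]$ they are uniformly bounded. ∎

**LEMMA 3.** *Let $\Omega\subset R\times L^2$ be nonempty and bounded, $u\in L^\infty$, and $\theta>0$. There are $w$ with $|w(t)-u(t)|<\theta$ and $p^*\in L^2$ such that $p_k\to p^*$ weakly whenever $(a_k,p_k)$ is a maximizing sequence for $a+\langle w,p\rangle$ on $\Omega$.*

*Proof.* The function $\sigma(b)=\sup_\Omega(a+\langle u+b,p\rangle)$ is convex and continuous on the separable Banach space $C([0,T];R^m)$. By Mazur's theorem [16, Theorem 1.20], such a function is Gâteaux differentiable on a dense set. Choose $b$ in this set with $\max|b|<\theta$, and put $w=u+b$. Any weak cluster point $p$ of $(p_k)$ satisfies $\sigma(b+h)\ge\sigma(b)+\langle h,p\rangle$ for all $h$. Hence $p$ is determined by the derivative of $\sigma$ at $b$. ∎

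Now put
$$W=\{(a,p)\in R\times L^\infty:a\le l(z),\ p\ge Hz\text{ for some }z\in D\}.$$

**LEMMA 4.** *Under A1, the closure of $W$ in $R\times L^1$ is convex. Under A1, A3, and A4, so is its closure in $R\times L^\infty$.*

*Proof.* Fix $z_1,z_2\in D$. It suffices to show that $\frac12\sum(l(z_i),Hz_i)$ lies in the closure. Let $\epsilon>0$ and put
$$y(t)=\tfrac12\sum f(t,z_i(t))+\epsilon\mathbf 1,\qquad(a^*,q^*)=\tfrac12\sum(l(z_i),Kz_i).$$
By (3), for almost every $t$ some $\xi_j$ satisfies $f(t,\xi_j)<y(t)$. Finitely many indices suffice on a set $S$ with $\mu(S)>T-\epsilon$. Hence the class
$$\mathcal A=\{z\in D:f(t,z(t))\le y(t)\text{ a.e. on }S,\ \ z(t)\in\{z_1(t),z_2(t)\}\text{ off }S\}$$
is nonempty. Let $V$ be the closure in $R\times L^1$ of
$$\{(a,q):a\le l(z),\ q\le Kz\text{ for some }z\in\mathcal A\}.$$
By Lemma 2(i), $V$ is convex.

Suppose that $(a^*,q^*)\notin V$. A strictly separating pair $(r,u)\in R\times L^\infty$ is nonnegative, by the form of $V$. By (2),
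$$\sup_{z\in\mathcal A}\int_0^T\psi_{r,u}(t,z(t))\,dt<\tfrac12\sum\int_0^T\psi_{r,u}(t,z_i(t))\,dt.\tag{4}$$
Given $\eta>0$, (3) provides for almost every $t\in S$ a first index $j=j(t)$ such that
$$f(t,\xi_j)<y(t),\qquad\psi_{r,u}(t,\xi_j)>\tfrac12\sum\psi_{r,u}(t,z_i(t))-\eta.$$
Let $z(t)=\xi_{j(t)}$ where $j(t)\le N$, and let $z$ agree with a fixed member of $\mathcal A$ on the rest of $S$. Off $S$, use whichever $z_i(t)$ has the larger value of $\psi_{r,u}$. Then $z\in\mathcal A$. Letting $N\to\infty$ and then $\eta\to0$ contradicts (4).

Thus there are $z^k\in\mathcal A$ with $\liminf l(z^k)\ge a^*$ and $\|(q^*-Kz^k)^+\|_1\to0$. Moreover,
$$Hz^k\le\tfrac12\sum Hz_i+(\epsilon+C\chi_{[0,T]\setminus S})\mathbf 1+(q^*-Kz^k)^+,$$
where $C$ depends only on $z_1,z_2$. Since $\epsilon$ is arbitrary, the first assertion follows.

Under A3 we can take $S=[0,T]$, and $\mathcal A$ is uniformly bounded up to null sets. By A4 a subsequence of $(Kz^k)$ converges in $L^\infty$. Along it, $(q^*-Kz^k)^+\to0$ in $L^\infty$, which gives the second assertion. ∎

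We come to the main result.

**THEOREM 5 (Theorem of the alternative).** *Fix $Z,\phi,f,g$, and consider the following statements.*

(a) *A1 holds.*

(b) *For every bounded measurable $c$ and every real $\alpha$, exactly one of the following holds:*

- (I) *there are $z_k\in D$ with $\liminf l(z_k)\ge\alpha$ and $\|(Hz_k)^+\|_1\to0$;*
- (II) *there are $r\ge0$ and $u\in L^\infty_+$ with $\inf_{z\in D}\{r(\alpha-l(z))+\langle u,Hz\rangle\}>0$.*

(c) *For every bounded measurable $c$ and every $M\ge0$,*
$$\sup_{z\in D}\{l(z)-M\|(Hz)^+\|_1\}=\min_{0\le u\le M\mathbf 1}\ \sup_{z\in D}L(z,u).\tag{5}$$

*Then* (a) *implies* (b), *and* (b) *implies* (c). *If A2 holds, in particular if $Z$ is compact, the three statements are equivalent.*

*Proof.* Let $\overline W$ be the closure of $W$ in $R\times L^1$.

(a) implies (b). Statement (I) says that $(\alpha,0)\in\overline W$, and it is plainly incompatible with (II). If (I) fails, Lemma 4 allows us to separate $(\alpha,0)$ strictly from $\overline W$. The form of $W$ gives the signs required in (II).

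(b) implies (c). Given $z_1,z_2\in D$, apply (b) with $\alpha=\frac12\sum l(z_i)$ and with $\frac12\sum Gz_i$ in place of $c$. The values at $z_1$ and $z_2$ of the expression in (II) add to zero, so (I) holds. Changing $c$ only translates $W$. Hence $\overline W$ is convex for every $c$.

Let $\beta$ be the left side of (5). For $0\le u\le M\mathbf 1$ we have $\langle u,p\rangle\le M\|p^+\|_1$, and so $\sup_zL(z,u)\ge\beta$. We may therefore assume that $\beta$ is finite. The open convex set
$$O=\{(a,p)\in R\times L^1:a-M\|p^+\|_1>\beta\}$$
misses $\overline W$. Thus there are $(r,u)\ne0$ and $\kappa$ such that $ra-\langle u,p\rangle$ is at most $\kappa$ on $W$ and at least $\kappa$ on $O$. Since $O$ projects onto $L^1$ and is unbounded above in $a$, we have $r>0$, and we take $r=1$. Then
$$\beta+M\|p^+\|_1-\langle u,p\rangle\ge\kappa\qquad\text{for all }p\in L^1.$$
It follows that $\kappa\le\beta$ and $0\le u\le M\mathbf 1$. As $L(z,u)\le\kappa$ on $D$, we obtain (5).

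(c) and A2 imply (a). We proceed in three steps.

*Step 1. A multiplier which determines the integral term.* Fix a bounded $u_0\ge0$ and $\theta>0$. For $u_0+\theta\mathbf 1\le u\le u_0+3\theta\mathbf 1$ put
$$j_u(t,z)=\psi_u(t,z)-u(t)'f(t,z),\qquad\Delta_u(t,z)=\max_{\zeta\in Z}j_u(t,\zeta)-j_u(t,z).$$
By A2 the maximum is attained, and there is $R_0$, independent of $t$ and of such $u$, for which
$$\Delta_u(t,z)\ge1+\sup_\tau|g(t,\tau,z)|\qquad\text{when }|z|>R_0.\tag{6}$$
Let $D_0=\{z\in D:|z(t)|\le R_0\}$. Apply Lemma 3 to $\{(l(z),-Gz):z\in D_0\}$ at $u_0+2\theta\mathbf 1$, and call the resulting function $u$. Let $z_0\in D_0$ be a measurable selection of maximizers of $j_u(t,\cdot)$, and put $J(z)=l(z)-\langle u,Gz\rangle$. By (2),
$$J(z)=\int_0^Tj_u(t,z(t))\,dt=J(z_0)-\int_0^T\Delta_u(t,z(t))\,dt.$$

Let $S$ be any set given by Lemma 2(ii) for $D_0$. We claim that, for $z_k\in D$,
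$$J(z_k)\to J(z_0)\quad\text{implies}\quad Kz_k\to Kz_0\text{ in }L^\infty(S).\tag{7}$$
Replace $z_k$ by $z_0$ where $|z_k|>R_0$. This does not decrease $J$. By (6), it changes $Kz_k$ uniformly by at most a constant times $J(z_0)-J(z_k)$. So we may assume that $z_k\in D_0$.

For fixed $\tau$, let $z_k^\tau$ equal $z_k$ on $[0,\tau]$ and $z_0$ afterwards. Then $J(z_k)\le J(z_k^\tau)\le J(z_0)$, so the choice of $u$ gives $Gz_k^\tau\to Gz_0$ weakly. For $t>\tau$,
$$(Kz_k-Kz_0)(t)=(Gz_0-Gz_k^\tau)(t)+\int_\tau^t[g(s,t,z_k(s))-g(s,t,z_0(s))]\,ds.$$
Every $L^1$ cluster point $q$ of $Kz_k-Kz_0$ therefore satisfies $|q(t)|\le C(t-\tau)$ for almost every $t>\tau$, with $C$ independent of $\tau$. Letting $\tau$ run through the rationals gives $q=0$. Lemma 2(ii) now yields (7).

*Step 2. Condition (3) for $r=1$ and this $u$.* Suppose that it does not hold almost everywhere. Then it fails on a set $E$ of positive measure for one pair $\zeta_1,\zeta_2$ from $(\xi_j)$ and one $\epsilon=2\delta$. We may assume that $E$ lies in a set $S$ for which (7) holds. Let $\bar f(t),\bar\psi(t)$ be the averages in (3). For sufficiently large $M$ we have $u\le M\mathbf 1$ and
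$$\psi_u(t,z)\le\bar\psi(t)-\delta+M|(f(t,z)-\bar f(t)-\delta\mathbf 1)^+|,\qquad t\in E,\ z\in Z.\tag{8}$$
Indeed, when the last modulus is less than $\delta$, this follows from the failure of (3). When it is at least $\delta$, it follows from the bound $\psi_u\le C+|f^+|$ given by A2.

Choose $E_k\subset E$ with $0<\mu(E_k)\to0$. For $i=1,2$, let $z_{ik}$ equal $\zeta_i$ on $E_k$ and $z_0$ elsewhere. For the right-hand side $c_k=\frac12\sum_iGz_{ik}$, the average of $L(z_{1k},w)$ and $L(z_{2k},w)$ equals $\frac12\sum_il(z_{ik})$ for every $w$. By (5) there is thus $z_k\in D$ such that, with $p_k=Gz_k-c_k$,
$$l(z_k)-M\|p_k^+\|_1\ge\tfrac12\sum_il(z_{ik})-\mu(E_k)/k.$$
Subtracting $\langle u,c_k\rangle$ from both sides gives
$$J(z_k)-\tfrac12\sum_iJ(z_{ik})+\langle u,p_k\rangle-M\|p_k^+\|_1\ge-\mu(E_k)/k.\tag{9}$$
Since $J(z_{ik})\to J(z_0)$ and $\langle u,p_k\rangle\le M\|p_k^+\|_1$, we have $J(z_k)\to J(z_0)$. Also $Kz_{ik}\to Kz_0$ uniformly. By (7),
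$$\rho_k=Kz_k-\tfrac12\sum_iKz_{ik}\to0\quad\text{in }L^\infty(S).$$

Write the left side of (9) as one integral. Off $E_k$ the integrand is nonpositive, because $z_0(t)$ maximizes $j_u(t,\cdot)$. On $E_k$ we have $p_k=f(t,z_k)-\bar f-\rho_k$, so the integrand is
$$\psi_u(t,z_k)-\bar\psi-u'\rho_k-M|p_k^+|.$$
For large $k$ we have $|\rho_k|\le\delta$ a.e. on $E_k$, and hence $f(t,z_k)-\bar f-\delta\mathbf 1\le p_k$ there. By (8), the integrand is at most $-\delta-u'\rho_k$, which is at most $-\delta/2$ for large $k$. This contradicts (9).

*Step 3. Passage to all $(r,u_0)$.* Taking $\theta=1/k$ gives $u_k\to u_0$ uniformly such that, for almost every $t$, (3) holds for all $(1,u_k)$. Fix such a $t$, and fix $\zeta_1,\zeta_2,\epsilon$. Let $\zeta^k$ solve (3) for $(1,u_k)$ and $\epsilon/2$. Then $f(t,\zeta^k)$ is bounded above and $\psi_{u_k}(t,\zeta^k)$ is bounded below, so $(\zeta^k)$ is bounded by A2. For large $k$, $\zeta^k$ therefore solves (3) for $(1,u_0)$ and $\epsilon$.

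Since $u_0$ was arbitrary, scaling gives every $r>0$. By A2, $\phi(t,\cdot)$ is bounded above on the set defined by the first inequality of (3). Hence a solution of (3) for $(1/k,u_0)$ and $\epsilon/2$ solves it for $(0,u_0)$ and $\epsilon$ when $k$ is large. ∎

*Remark.* A2 cannot simply be omitted from the converse. Take $Z=[0,\infty)$, $T=2$, and $g=0$, with $(\phi,f)=(z,0)$ on $[0,1)$ and $(\phi,f)=(z^2,z)$ on $[1,2]$. Then $W=R\times\{p\ge-c\}$ is convex, so (b) and (c) hold, but A1 fails on $[1,2]$.

In convex programming, the existence of multipliers is equivalent to exact penalization (see Burke [6]). This equivalence persists under A1.

**THEOREM 6.** *Assume A1. Let $\bar z$ be feasible and $M\ge0$. There is $\bar u\le M\mathbf 1$ such that $(\bar z,\bar u)$ solves KTSP if and only if*
$$l(z)\le l(\bar z)+M\|(Hz)^+\|_1\qquad\text{for all }z\in D.$$

*Proof.* By Theorem 1, such a $\bar u$ exists exactly when the right side of (5) is at most $l(\bar z)$. Apply Theorem 5. ∎

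For a condition that can be checked directly, we use the following qualification.

POINTWISE SLATER CONDITION AT $\bar z$. There are $\hat z\in D$ and $\delta>0$ with
$$f(t,\hat z(t))\le c(t)+K\bar z(t)-\delta\mathbf 1\quad\text{a.e.}$$

That regularity of a mixed constraint removes the singular part of its multiplier is a well-known principle of optimal control; see, for example, [7].

**THEOREM 7.** *Assume either the convex case or A1, A3, and A4. If $\bar z$ solves MP, then some $(\bar z,r,\bar\nu)$ solves FJSP. If the pointwise Slater condition also holds at $\bar z$, then some $(\bar z,\bar u)$ solves KTSP.*

*Proof.* The closure of $W$ in $R\times L^\infty$ is convex, directly in the convex case and by Lemma 4 otherwise. It misses the open convex set
$$\{(a,p):a>l(\bar z),\ \operatorname{ess\,sup}p_i<0\text{ for all }i\}.$$
Separation gives a nonzero pair $(r,\bar\nu)\ge0$ satisfying (1).

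Now assume the Slater condition. For measurable $E\subset[\tau,T]$, let $z$ equal $\hat z$ on $E$ and $\bar z$ elsewhere. There is $C$, independent of $E$ and $\tau$, such that
$$l(z)\ge l(\bar z)-C\mu(E),\qquad Hz\le(-\delta\chi_E+C\mu(E)\chi_{[\tau,T]})\mathbf 1.$$
By (1),
$$\delta\bar\nu(\chi_E\mathbf 1)\le C\mu(E)\{r+\bar\nu(\chi_{[\tau,T]}\mathbf 1)\}.\tag{10}$$
With $\tau=0$, this bounds each component of $\bar\nu$, as a set function, by a multiple of $\mu$. By the Radon-Nikodym theorem and the density of simple functions, $\bar\nu=\langle u,\cdot\rangle$ for some $u\in L^\infty_+$. Differentiation in (10) gives
$$\delta|u(t)|\le C\Big(r+\int_t^T|u(\tau)|\,d\tau\Big)\quad\text{a.e.}$$
If $r=0$, Gronwall's inequality would give $u=0$. So $r>0$, and Theorem 1 applies to $\bar u=u/r$. ∎

In the nonconvex case, A4 cannot be omitted from the last assertion.

*Example 2.* Let $T=3$, $m=1$, and $Z=\{-1,0,1\}$. Put $\phi=z$ on $[0,1)$ and $\phi=0$ elsewhere. Put $(f,c)=(-z^2,0)$ on $[1,2)$ and $(f,c)=(0,1/2)$ elsewhere. Let $(k_j)$ be an $L^1$-dense sequence in the set of Borel functions $[1,2)\to\{-1,1\}$. Partition $[2,3]$ into Borel sets $I_j$ of positive measure. Define $g=-z$ for $s\in[0,1)$, $t\in[1,2)$, define $g=k_j(s)z$ for $s\in[1,2)$, $t\in I_j$, and let $g=0$ otherwise.

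A1 holds because one of $\pm1$ both maximizes $\psi_{r,u}(t,\cdot)$ and minimizes $f(t,\cdot)$. A3 is clear. A feasible $z$ with $l(z)>0$ would have $|z|=1$ a.e. on $[1,2)$, and would then violate the constraint on $I_j$ for $k_j$ near $-z$. So $\bar z=0$ solves MP. The Slater condition holds with $\hat z=1$.

Let $z_k=1$ on $[0,1)$, and let it alternate between $1$ and $-1$ with step $1/k$ afterwards. Then $l(z_k)=1$ and $\|(Hz_k)^+\|_1\to0$. By Theorem 6, no $(\bar z,\bar u)$ solves KTSP.

## 4. CRITERIA FROM STATIC DUALITY

In this section none of A1–A4 is assumed. Let $R(t)$ and $M(t)$ be bounded Borel functions with $\inf M>0$. Suppose that
$$D_R=\{z\in D:|z(t)|\le R(t)\text{ a.e.}\}$$
is nonempty. Define
$$U=\{u\in L^\infty:0\le u(t)\le M(t)\mathbf 1\text{ a.e.}\},\qquad Y(t)=\operatorname{cl}\{c(t)+Kz(t):z\in D_R\},$$
$$F(t,y)=\{z\in Z:|z|\le R(t),\ f(t,z)\le y\},$$
$$d(t,y,u)=\inf_{0\le\lambda\le M(t)\mathbf 1}\ \sup_{z\in Z}\{\psi_u(t,z)+\lambda'(y-f(t,z))\}.$$
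Thus $Y(t)$ is the closure of the set of attainable right-hand sides, and $d$ is the static dual value with restricted multipliers. The supremum of the empty set is $-\infty$.

We use three known results.

- *Measurable selection* [13, Sections 18, 28, 29]. In Polish spaces, a Borel set with compact sections has a Borel projection. An analytic subset of $[0,T]\times Z$ has a Lebesgue measurable projection on $[0,T]$, and a Lebesgue measurable selection over it.
- *Continuous selection* [5, 8]. Let $X$ be a compact metric space and $\mathcal E$ a separable Banach space. A lower semicontinuous multifunction from $X$ to $L^1([0,T];\mathcal E)$ with nonempty closed decomposable values has a continuous selection. Here *decomposable* means stable under splicing two members along a measurable set.
- *Fixed points* [9]. A multifunction from a nonempty compact convex subset of a Hausdorff locally convex space into itself, with closed graph and nonempty convex values, has a fixed point.

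Combining extreme points with continuous selections is an idea from the theory of nonconvex differential inclusions; see [22].

**THEOREM 8.** *Assume one of the following two conditions, for all $t$ outside a null set and all $y\in Y(t)$, $u\in U$.*

(a) *$d(t,y,u)=\sup\{\psi_u(t,z):z\in F(t,y)\}$. In this case put $\gamma=0$.*

(b) *$d(t,y,u)\le\gamma(t)+\sup\{\psi_u(t,z):z\in F(t,y),\ f(t,z)<y\}$, where $\gamma$ is a real integrable function.*

*Then MP is feasible, and there is $\bar u\in U$ such that*
$$\sup_{z\in D}L(z,\bar u)\le v+\int_0^T\gamma(t)\,dt.\tag{11}$$
*In case* (a), *$\bar z$ solves MP if and only if $(\bar z,\bar u)$ solves KTSP.*

*Proof.* The last assertion follows from (11) and Theorem 1.

Give $U$ the weak topology of $L^2$, in which it is compact and metrizable. Each $L(z,\cdot)$ is continuous on $U$. Replacing $Z$ by $Z\cap\{|z|\le k\}$, with $k\ge\sup R$, preserves (a) or (b) and does not increase $v$. By taking cluster points of the multipliers, it therefore suffices to treat compact $Z$ and to prove (11) with an added term $\epsilon T$, where $\epsilon>0$ is arbitrary.

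Put $\mathcal E=R\times L^2$ and
$$e(t,z)=(\phi(t,z),g(t,\cdot,z))\in\mathcal E.$$
This map is bounded, Borel in $t$, and continuous in $z$, and $\psi_u(t,z)$ is its inner product with $(1,u)$. Hence $\psi_u(t,z)$ is continuous in $(u,z)$, and $d$ is Borel in $t$ and continuous in $(y,u)$. Below, $t$ lies outside the exceptional null set.

*Step 1. Admissible points.* In case (b), call $z$ *admissible at* $(t,y)$ if $z\in F(t,y)$ and $f(t,z)<y$. In case (a), put
$$P(t,y,w)=\{z\in F(t,y):\psi_w(t,z)\ge d(t,y,w)\},\qquad w\in U.$$
For $y\in Y(t)$, this is the nonempty set of maximizers of $\psi_w(t,\cdot)$ on $F(t,y)$. Call $w$ *exposing* if $e(t,\cdot)$ is constant on $P(t,y,w)$. Call $z$ *admissible at* $(t,y)$ if $z\in P(t,y,w)$ for some exposing $w$.

For $y\in Y(t)$ we claim the following.

(α) For each $u\in U$, some admissible $z$ satisfies
$$\psi_u(t,z)>d(t,y,u)-\gamma(t)-\epsilon.\tag{12}$$

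(β) If $z$ is admissible at $(t,y)$ and $y_k\to y$ in $Y(t)$, then for large $k$ there are $z_k$ admissible at $(t,y_k)$ with $e(t,z_k)\to e(t,z)$.

Both are immediate in case (b). In case (a), move $u$ slightly toward $M\mathbf 1/2$ and apply Lemma 3 to $\Omega=e(t,F(t,y))$. This shows that exposing elements are uniformly dense in $U$, and (α) follows.

For (β), let $z\in P(t,y,w)$ with $w$ exposing. Choose $w_k\to w$ exposing at $(t,y_k)$, and choose $z_k\in P(t,y_k,w_k)$. By continuity of $d$, every cluster point of $(z_k)$ lies in $P(t,y,w)$. Hence $e(t,z_k)\to e(t,z)$.

The admissible triples $(t,y,z)$ form an analytic set. This is clear in case (b). In case (a), $w$ fails to be exposing exactly when, for some $k$, two points $z,\zeta\in P(t,y,w)$ satisfy $\|e(t,z)-e(t,\zeta)\|\ge1/k$. For each $k$ these conditions define a Borel set with compact sections in $(z,\zeta)$. So the exposing triples $(t,y,w)$ form a Borel set, and projection along $w$ proves the assertion.

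*Step 2. A continuous choice of controls.* Let $\mathcal Y$ be the $L^1$ closure of $c+K(D_R)$. It is convex and compact by Lemma 2, and each $y\in\mathcal Y$ satisfies $y(t)\in Y(t)$ a.e. Put $X=\mathcal Y\times U$.

For $(y,u)\in X$, let $A(y,u)$ be the analytic set of pairs $(t,z)$ such that $z$ is admissible at $(t,y(t))$ and satisfies (12) there. Let $\Gamma(y,u)$ be the closure in $L^1([0,T];\mathcal E)$ of the functions $e(\cdot,z(\cdot))$, where $z$ is a measurable a.e. selection of $A(y,u)$. This set is decomposable, and it is nonempty by (α).

We check that $\Gamma$ is lower semicontinuous. Let $(y_k,u_k)\to(y,u)$ and let $z$ be a selection of $A(y,u)$. Arguing along subsequences, we may assume that $y_k\to y$ a.e. Given $\eta>0$, let $T_k$ be the projection on $[0,T]$ of
$$\{(t,\zeta)\in A(y_k,u_k):\|e(t,\zeta)-e(t,z(t))\|<\eta\}.$$
By (β), the continuity of $d$, and the strictness of (12), almost every $t$ belongs to $T_k$ for all large $k$. Thus $\mu(T_k)\to T$. Select from the displayed set on $T_k$, and from $A(y_k,u_k)$ elsewhere. Since $e$ is bounded,
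$$\limsup_k\operatorname{dist}\big(e(\cdot,z(\cdot)),\Gamma(y_k,u_k)\big)\le\eta T.$$
This proves lower semicontinuity. Let $\sigma$ be a continuous selection of $\Gamma$.

By a.e. convergence of a subsequence, compactness of $F(t,y(t))$, and measurable selection, we can write $\sigma(y,u)=e(\cdot,z(\cdot))$ with $z\in D_R$ and
$$f(t,z(t))\le y(t),\qquad\psi_u(t,z(t))\ge d(t,y(t),u)-\gamma(t)-\epsilon\quad\text{a.e.}\tag{13}$$
The function $Kz$ is the Bochner integral of the second component of $\sigma(y,u)$. Hence $\Pi(y,u)=c+Kz$ is a well-defined continuous map from $X$ into $\mathcal Y$.

*Step 3. A fixed point.* For $\lambda\in U$ and $(y,u)\in X$ put
$$\Phi(\lambda,y,u)=\int_0^T\max_{\zeta\in Z}\{\psi_u(t,\zeta)+\lambda(t)'(y(t)-f(t,\zeta))\}\,dt.$$
As a function of $\lambda$, this is convex and norm continuous, hence weakly lower semicontinuous. By dominated convergence it is continuous in $(y,u)$, uniformly in $\lambda$. Therefore the set $\Lambda(y,u)$ of its minimizers in $U$ is nonempty and convex, and $\Lambda$ has closed graph. By measurable selection, the minimum equals $\int_0^Td(t,y(t),u)\,dt$.

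The multifunction $(y,u)\mapsto\{\Pi(y,u)\}\times\Lambda(y,u)$ has a fixed point $(y,u)$. The corresponding $z$ in (13) satisfies $y=c+Kz$, so it is feasible for MP. For every $\tilde z\in D$, (2) and (13) give
$$\begin{aligned}L(\tilde z,u)&\le\Phi(u,y,u)-\langle u,Kz\rangle\\&=\int_0^Td(t,y(t),u)\,dt-\langle u,Kz\rangle\\&\le l(z)+\int_0^T\gamma(t)\,dt+\epsilon T.\end{aligned}$$
Since $l(z)\le v$, the proof is complete. ∎

The bound (11) can be attained. For $Z=\{0,1\}$, $\phi=f=z$, $g=0$, $c=1/2$, and $R=M=1$, we have $v=0$ and may take $\gamma=1/2$. The least value of $\sup_zL(z,u)$ over $u\ge0$ is then $T/2$.

The functions $R$ and $M$ can be obtained from growth bounds.

**COROLLARY 9.** *Let $|c|\le C$ and $|g(s,t,z)|\le C(1+|z|^\beta)$, where $C,\beta>0$. Suppose that for all $t$ outside a null set, all $u\in L^\infty_+$, and all $y\in\operatorname{cl}\{c(t)+Kz(t):z\in D\}$, the function $\psi_u(t,z)+\lambda'(y-f(t,z))$ has a saddle point $(z,\lambda)\in Z\times R^m_+$ with*
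$$1+|z|^\beta\le C(1+|y|),\qquad|\lambda|\le C\Big(1+\int_t^T|u(\tau)|\,d\tau\Big).$$
*Then there is $\bar u\in L^\infty_+$ such that $(\bar z,\bar u)$ solves KTSP for every solution $\bar z$ of MP.*

*Proof.* Define $R$ and $M$ by
$$1+R(t)^\beta=C(1+C)e^{C^2t},\qquad M(t)=Ce^{mC(T-t)},$$
after enlarging $C$ so that $C\ge1$ and $D_R$ is nonempty. For $y\in Y(t)$, integration gives $1+|y|\le(1+C)e^{C^2t}$, so $|z|\le R(t)$. For $u\in U$ we have $|\lambda|\le C(1+m\int_t^TM)=M(t)$. Thus Theorem 8(a) applies. ∎

For instance, take case (c) of the first Remark in Section 3, with $\alpha=\beta$, $c\ge0$, $g\ge0$, and $f\ge\delta|z|^\beta$ for some $\delta>0$. The static multiplier is the positive part of the maximum of $\psi_u/f$ over unit vectors of $Z$. A static solution is either $0$ or the point of a maximizing ray where $f=y$. Corollary 9 applies, although $\phi$ and $g$ need not be concave and $c$ may vanish on whole intervals.

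Our last result concerns integer activity levels. As in the finite-dimensional estimates of Aubin and Ekeland [3], the bound does not depend on the number of activities.

**COROLLARY 10.** *Let $Z$ be the set of nonnegative integer vectors, and let $\phi=a(t)'z$, $f=B(t)z$, $g=Q(s,t)z$, with $c(t)>0$ and $Q\ge0$. Suppose that, for positive constants $\alpha,\delta,\kappa$:*

(i) *$a_j(t)\le\alpha$ for all $j$, and the column sums of $Q$ are at most $\kappa$;*

(ii) *each entry of $B(t)$ is zero or at least $\delta$, and no column is zero.*

*Then some $\bar u\in L^\infty_+$ satisfies*
$$\sup_{z\in D}L(z,\bar u)-v\le\frac{m\alpha\delta}{\kappa}\,(e^{\kappa T/\delta}-1).$$

*Proof.* Put $M(t)=(\alpha/\delta)e^{\kappa(T-t)/\delta}$ and $R(t)=(\sup|c|/\delta)e^{\kappa t/\delta}$. For $u\in U$, each coefficient of the linear function $\psi_u(t,\cdot)$ is at most $\alpha+\kappa\int_t^TM=\delta M(t)$. For $y\in Y(t)$ we have $y>0$ and $|y|\le\delta R(t)$.

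Consider the linear program of maximizing $\psi_u(t,x)$ over real $x\ge0$ with $B(t)x\le y$. Its feasible points satisfy $|x|\le R(t)$. It has an optimal vertex $x$ with at most $m$ nonzero components, and an optimal dual vector. By (ii), cutting the components of the dual vector off at $M(t)$ preserves dual feasibility. It does not increase the dual objective. Hence $d(t,y,u)\le\psi_u(t,x)$.

Replace each positive component of $x$ by the largest integer strictly below it. The resulting $z$ satisfies $0\le z\le\theta x$ for some $\theta<1$. Thus $z\in F(t,y)$ and $B(t)z<y$, while
$$\psi_u(t,x)-\psi_u(t,z)\le m\delta M(t).$$
Apply Theorem 8(b) with $\gamma=m\delta M$. ∎
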